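\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\lmm}{\{\!|}
\newcommand{\rmm}{|\!\}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Weisfeiler--Lehman meets Components:\\ The Optimal Depth of Continuous-Time Dynamic Graph Neural Networks on Disconnected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weisfeiler--Lehman meets Components}
\institute{}
\maketitle

\begin{abstract}
If all connected components of a dynamic graph have at most $n$ nodes, then $2n-1$ message-passing layers reach the full power of the continuous-time 1-Weisfeiler-Lehman (1-WL) test. Color refinement can need nearly that many rounds to stabilize, even on two components. We show that graph-level tasks nevertheless need only half of this depth. With one event per timestamp, the optimal depth lies between $n-4\sqrt n$ and $n+4\sqrt n$, regardless of the number of components and events. The upper bound is new even for static graphs. It follows from a structural result: in any finite family of connected graphs with at most $n$ nodes and distinct universal covers, some member has an unfolding tree of depth at most $n+4\sqrt n$ that occurs in no other member. We also show that the improvement requires asynchronous events. A single timestamp with two edge insertions raises the necessary depth to at least $2n-8\sqrt n$.

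\keywords{Dynamic Graph Neural Network \and Continuous-Time Dynamic Graphs \and Depth Bounds \and Disconnected Graphs \and Weisfeiler-Lehman Test}
\end{abstract}

\section{Introduction}
A message-passing Graph Neural Network (GNN) with $L$ layers can match, but not exceed, $L$ rounds of the 1-Weisfeiler-Lehman (1-WL) test \cite{morris,xu}. The number of rounds needed depends on the task. About $N$ rounds suffice to compare two graphs with $N$ nodes, and $2N-1$ rounds suffice to compare a node of one with a node of the other \cite{dinverno,norris}. Krebs and Verbitsky \cite{kv} showed that both bounds are tight up to $O(\sqrt N)$. Single graphs that need exactly $N-1$ rounds to stabilize are studied in \cite{demel,mckay}.

This theory was carried over to discrete-time dynamic graphs in \cite{goes}. Beddar-Wiesing and Moallemy-Oureh \cite{events} extended it to continuous-time dynamic GNNs (CGNNs) on graphs that may be disconnected. Building on the decomposition theorem of Bamberger \cite{bamberger}, they apply the node-level bound to each component. If components have at most $n$ nodes, their argument gives depth $2n-1$.

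For node-level tasks, this is essentially optimal by \cite{kv}. For graph-level tasks on systems with many components, it is to our knowledge the best known bound, while the known lower bound is only about $n$. Stabilization arguments cannot close this gap, since the union of two $n$-node graphs can need $(2-o(1))n$ rounds to stabilize \cite{kv}. Until then, inequivalent components share colors, and their color counts could cancel.

In this paper, we close the gap up to $O(\sqrt n)$. Let $L_b(n)$ be the least depth that decides the graph-level equivalence of \cite{events} when each timestamp carries at most $b$ events. For $n\ge49$, we prove
\[
n-4\sqrt n\le L_1(n)\le n+4\sqrt n,\qquad 2n-8\sqrt n\le L_b(n)\le 2n-1\quad(b\ge2).
\]
The first lower bound is due to \cite{kv}, up to the constant in the error term. The upper bound for $b=1$ and the lower bound for $b\ge2$ are our contributions. Sec.~\ref{sec:found} fixes the model. In Sec.~\ref{sec:prelim}, we show that color counts of static components cannot cancel at depth $n+4\sqrt n$. Sec.~\ref{sec:depth} derives the depth bounds for CGNNs, and Sec.~\ref{sec:concl} lists what remains open.

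\medskip\noindent\textbf{Notation}
\begin{center}\small
\begin{tabular}{|l|l|}\hline
$n$ & bound on the number of nodes per component\\
$s$, $D$ & $s=\lfloor\sqrt n\rfloor$ and $D=n+4s$\\
$\lmm\cdot\rmm$, $\perp$ & multiset; marker for an absent node\\
$\set N(v)$ & set of neighbors of $v$\\
$B(x,r)$ & set of nodes at distance at most $r$ from $x$\\
$W^+$ & node set $W$ together with all its neighbors\\
$g\oplus g'$ & disjoint union of graphs\\\hline
\end{tabular}
\end{center}

\section{Foundations}\label{sec:found}
A graph $g=(\set V,\set E,\alpha,\omega)$ is finite, simple and undirected, with node attributes $\alpha$ and edge attributes $\omega$ in $\mathbb R^d$. We use the dynamic graphs of \cite{events}, which are the case $b=1$ of the following definition.

\begin{definition}[Continuous-Time Dynamic Graph]
An \textbf{event} adds an isolated node, deletes a node with its edges, adds or deletes an edge, or changes the attribute of one node or edge. A \textbf{continuous-time dynamic graph} (CDG) $G$ consists of timestamps $t_0<\dots<t_T$ and current graphs $g_0,\dots,g_T$. Its nodes are those that occur in some $g_i$. The class $\set G_b(n)$ contains the CDGs in which each $g_i$ with $i>0$ arises from $g_{i-1}$ by at most $b$ events, and all components of all $g_i$ have at most $n$ nodes.
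\end{definition}

\begin{definition}[Colors]
The \textbf{depth-$k$ color} of a node $v$ is defined by
\[
c_0(v)=\alpha(v),\qquad c_{k+1}(v)=\bigl(c_k(v),\lmm(\omega(vu),c_k(u)):u\in\set N(v)\rmm\bigr).
\]
Its \textbf{stable color} is $c_\infty(v)=(c_k(v))_{k\ge0}$. We call $c_k(v)$ the \textbf{parent} of $c_{k+1}(v)$. Distinct colors with the same parent are \textbf{siblings}.
\end{definition}

Thus $c_k(v)$ encodes the unfolding tree of $v$ of depth $k$, and colors can be compared across graphs.

\begin{definition}[Optimal Depth]
For $L\in\mathbb N_0\cup\{\infty\}$, the \textbf{depth-$L$ trajectory} of a node is the sequence of its colors $c_L$ in $g_0,\dots,g_T$, with $\perp$ where it is absent. For CDGs with the same timestamps, we write $G\sim_LG'$ if some bijection between their nodes preserves depth-$L$ trajectories. The \textbf{optimal depth} $L_b(n)$ is the least $L$ such that $\sim_L$ implies $\sim_\infty$ on $\set G_b(n)$.
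\end{definition}

The relation $\sim_\infty$ is the continuous-time dynamic unfolding tree (CUT) equivalence of graphs from \cite[Def.~5]{events}.

\begin{definition}[Graph-Level CGNN]
A \textbf{CGNN with $L$ layers} applies an $L$-layer message-passing GNN to each $g_i$. This yields embeddings $\bm h_v(t_i)$, with a fixed value for absent nodes.\footnote{In \cite{events}, absent nodes have an empty state. We keep their state so that a deletion does not erase a history. Our lower bounds use no deletions and hold under either convention.} The states are $\bm q_v(t_0)=\bm h_v(t_0)$ and $\bm q_v(t_i)=f(\bm q_v(t_{i-1}),\bm h_v(t_i))$. The output is a function of the multiset of all final states $\bm q_v(t_T)$.
\end{definition}

\section{Preliminaries}\label{sec:prelim}
This section treats static graphs. Two connected graphs are \textbf{related} if they share a stable color or, equivalently, have the same universal cover. We first collect standard facts, cf.~\cite{bamberger,kv}.

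\begin{lemma}[Basic Properties of Colors]\label{lem:basic}
Let $u,v$ be nodes of possibly different graphs.
\begin{enumerate}
\item[(a)] If $c_k(u)=c_k(v)$ and $i\le k$, then $B(u,i)$ and $B(v,i)$ carry the same set of depth-$(k-i)$ colors.
\item[(b)] If $c_k(u),c_k(v)$ are siblings and $1\le j\le k$, then $c_j(u'),c_j(v')$ are siblings for some $u'\in B(u,k-j)$ and $v'\in B(v,k-j)$.
\item[(c)] If a graph has at most $k$ colors of depth $k$, or at most $k+1$ nodes, then $c_k$ and $c_\infty$ induce the same partition of its nodes.
\item[(d)] Related graphs have the same stable colors with the same relative frequencies.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by induction on $i$. For (b), let $k\ge2$. Match $\set N(u)$ with $\set N(v)$ so that edge attributes and $c_{k-2}$ are preserved. Since $c_k(u)\ne c_k(v)$, some matched pair differs in $c_{k-1}$, and we iterate.

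For (c), once a round splits no color class, no later round does. So if round $k+1$ splits a class, there are at least $k+1$ colors of depth $k$ and at least $k+2$ nodes.

For (d), a stable color $a$ determines the number $m_{aa'}$ of neighbors of each stable color $a'$. The class sizes satisfy $N_am_{aa'}=N_{a'}m_{a'a}$. By connectivity, this fixes the set of colors and the ratios of their class sizes.\qed
\end{proof}

We want to find, in a family of pairwise unrelated graphs, a color of small depth that occurs in only one member. Depth $\lfloor3n/2\rfloor$ is easy to reach: take a member whose set of depth-$n$ colors is inclusion-maximal, and in it a node within distance $n/2$ of all others. To get down to $D$, we show that many colors are forced and need not be seen, and that a single node is close enough to all the rest.

\begin{definition}[Cells, Patterns and Types]
A \textbf{cell} is a node $v$ or an arc, i.e., an ordered pair $(u_1,u_2)$ of adjacent nodes. It comes with the following data.
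\begin{center}\upshape\small
\begin{tabular}{|l|l|l|}\hline
 & node $v$ & arc $(u_1,u_2)$\\\hline
\textbf{core} & $\{v\}$ & $\{u_1,u_2\}$\\
\textbf{support} & $\set N(v)$ & $\{u_1,u_2\}$\\
\textbf{$k$-pattern} & $c_{k+1}(v)$ & $(c_k(u_1),\omega(u_1u_2),c_k(u_2))$\\
\textbf{entries} of the $k$-pattern & $(\omega(vu),c_k(u))$, $u\in\set N(v)$ & $(1,c_k(u_1))$, $(2,c_k(u_2))$\\\hline
\end{tabular}
\end{center}
A \textbf{type of order $k\ge1$} is a $(k-1)$-pattern $K$. We write $R_g(K)$ for the set of $k$-patterns of the cells of $g$ whose $(k-1)$-pattern is $K$. The \textbf{core nodes of $K$} are the nodes in the cores of these cells. The \textbf{height} $h$ of $K$ is $k$ for a node type and $k-1$ for an arc type.
\end{definition}

In both cases, $K$ records the depth-$h$ colors of the core. Now let $p$ be the $k$-pattern of a cell of type $K$, and let $1\le j\le k$. An entry of $p$ that comes from the support node $u$ \textbf{sees} the depth-$j$ colors in $B(u,k-j)$. By Lem.~\ref{lem:basic}(a), this set depends only on the entry. Let $\Lambda_j(p)$ be the set of depth-$j$ colors seen by the entries of $p$. For the same reason, the set $\Pi_j(K)$ of their parents depends only on $K$.

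\begin{definition}[Thin and Thick Sets]
The pattern $p$ is \textbf{$j$-pure} if $\Lambda_j(p)$ contains no siblings. In that case, let $\sigma^j_p$ map each $a\in\Pi_j(K)$ to the unique color in $\Lambda_j(p)$ with parent $a$.

A set $R$ of $k$-patterns of type $K$ is \textbf{thin at level $j$} if all its patterns are $j$-pure and any two of the maps $\sigma^j_p$, $p\in R$, differ in at most one argument. It is \textbf{thin} if this holds for some $j\in\{1,\dots,k\}$, and \textbf{thick} otherwise. The type $K$ is \textbf{thick in $g$} if $R_g(K)$ is thick.
\end{definition}

\begin{lemma}[Thin Sets Are Forced]\label{lem:thin}
Let $R,R'$ be non-empty sets of $k$-patterns of type $K$ such that the same entries occur in $R$ as in $R'$. Let $R'$ be thin. If $R\subseteq R'$ or $R$ is thin, then $R=R'$.
\end{lemma}

\begin{proof}
Lem.~\ref{lem:basic}(b) has two consequences. First, a $j$-pure pattern is $j'$-pure for all $j\le j'\le k$. Second, distinct $j$-pure patterns $p,p'$ of type $K$ satisfy $\sigma^j_p\ne\sigma^j_{p'}$. Indeed, the supports of two cells with these patterns can be matched so that $c_{k-1}$ and the first coordinate of the entries are preserved. Some matched pair then has sibling colors of depth $k$, and (b) applies.

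Let $R'$ be thin at level $j$, and write $\sigma_p=\sigma^j_p$. If one of these maps differed from a second at $a$ and from a third at $a'\ne a$, then the second and third would differ in two arguments. Hence all $\sigma_p$, $p\in R'$, agree outside a set $A\subseteq\Pi_j(K)$ with $|A|\le1$.

Suppose that $R\subseteq R'$. If $A=\emptyset$, then $|R'|=1$ and we are done. Otherwise, let $A=\{a\}$ and $p\in R'$. Some entry of $p$ sees $\sigma_p(a)$, and this entry also occurs in some $p'\in R$. Then $\sigma_{p'}(a)=\sigma_p(a)$, so $p=p'\in R$.

Suppose that $R$ is thin. By symmetry, we may assume that it is thin at a level of at most $j$, so every $p\in R$ is $j$-pure. Each value of $\sigma_p$ is seen by an entry that also occurs in $R'$. Thus $\sigma_p$ agrees with all maps of $R'$ outside $A$, and with one of them on $A$. This gives $R\subseteq R'$, and the previous case applies.\qed
\end{proof}

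It follows that thick types are enough to isolate one graph of a family.

\begin{lemma}[Isolation]\label{lem:isolation}
Let $\set F$ be a finite non-empty family of pairwise unrelated connected graphs. Then there are $g\in\set F$ and a finite set $\set K$ of types that are thick in $g$ such that every other member of $\set F$ lacks a depth-$1$ color of $g$ or a pattern in $R_g(K)$ for some $K\in\set K$.
\end{lemma}

\begin{proof}
We discard graphs step by step. First, fix an inclusion-maximal set among the sets of depth-$1$ colors of the members, and keep the graphs with exactly this set. They have the same $0$-patterns.

Suppose that the remaining graphs have the same $(k-1)$-patterns. We treat the types of order $k$ that occur in them one at a time, arc types first. For each type $K$, we discard graphs so that the sets $R_g(K)$ become equal.

When $K$ is treated, the set of entries occurring in $R_g(K)$ is the same for all remaining $g$:
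\begin{itemize}
\item For an arc type $K=(a_1,e,a_2)$, the entry $(1,a)$ occurs if and only if $a$ is a depth-$k$ color of $g$ that has parent $a_1$ and whose multiset contains $(e,a_2)$. Entries $(2,a)$ are symmetric. The depth-$k$ colors are the $(k-1)$-patterns of nodes, so they agree.
\item For a node type $K$, the entry $(e,a)$ occurs if and only if $(K,e,a)$ is the $k$-pattern of an arc of $g$. These patterns already agree.
\end{itemize}
If the sets $R_g(K)$ are all equal, we do nothing. Otherwise, one of them is thick by Lem.~\ref{lem:thin}. Choose $R$ inclusion-maximal among the thick ones. By the same lemma, $R$ is not contained in a thin one. We keep the graphs with $R_g(K)=R$ and add $K$ to $\set K$. Every graph discarded in this step lacks a pattern of $R$.

Unrelated graphs share no depth-$k$ color once $k$ is large. So after finitely many steps a single graph $g$ remains.\qed
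\end{proof}

Next, we show that thick types of large height cannot lie far apart. The resource they consume is the \textbf{redundancy} $\delta_j(W)=|W|-|\{c_j(w):w\in W\}|$ of a node set $W$. It does not decrease when $W$ grows.

\begin{lemma}[Growth of Redundancy]\label{lem:growth}
Let $g$ be connected, let $j\ge1$, and let $\set K$ be a set of types of height at least $j$ that are thick in $g$. Let $B_1,\dots,B_m$ be node sets at pairwise distance at least $3$, with union $W$. Assume that
\begin{itemize}
\item each $B_i$ contains a core node of a type in $\set K$, and
\item for each core node $w$ of a type in $\set K$ of height $h$, some $B_i$ contains $B(w,h-j)$.
\end{itemize}
Then $\delta_{j-1}(W^+)\ge\delta_j(W)+m$.
\end{lemma}

\begin{proof}
The sets $B_i^+$ are pairwise disjoint. Consider a cell whose type is in $\set K$ and has order $k$ and height $h$. Its core lies in a single $B_i$. Every node within distance $k-j$ of its support is within distance $h-j+1$ of its core. So for its $k$-pattern $p$, all colors of $\Lambda_j(p)$ occur in $B_i^+$.

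Partition $W^+$ into \emph{blocks}: the depth-$j$ color classes of $W$, and one singleton for each node of $W^+\setminus W$. There are $|W^+|-\delta_j(W)$ blocks. A \emph{fusion} unites two blocks that have the same depth-$(j-1)$ color. It suffices to perform at least $m$ fusions.

We mark the sets $B_i$ successively and maintain two properties. There have been at least as many fusions as there are marked sets, and every original block involved in a fusion meets $B_i^+$ for some marked $B_i$. While unmarked sets remain, we distinguish two cases.

\smallskip\noindent\underline{Case 1:} An unmarked set $B$ shares a depth-$j$ color with a marked set. Let $M\subseteq B$ consist of the nodes whose depth-$j$ color occurs in a marked set. Since $g$ is connected, there is an edge $uv$ with $u\in M$ and $v\notin M$. Choose $u'$ in a marked set $B'$ with $c_j(u')=c_j(u)$. Then $u'$ has a neighbor $v'\in(B')^+$ with $c_{j-1}(v')=c_{j-1}(v)$.

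We have $v\in B^+\setminus B$ or $v\in B\setminus M$. Either way, the original block of $v$ meets no $B_i^+$ with $B_i$ marked. So it has not been fused, and it does not contain $v'$. We fuse it with the current block of $v'$ and mark $B$.

\smallskip\noindent\underline{Case 2:} No unmarked set shares a depth-$j$ color with a marked set. Then no block that meets $B_i^+$ for an unmarked $B_i$ has been fused. Take an unmarked set and a type $K\in\set K$ with a core node in it. All cells of type $K$ have the same depth-$j$ colors on their cores, so all these cores lie in unmarked sets. Since $R_g(K)$ is not thin at level $j$, one of the following holds.
\begin{itemize}
\item Some pattern in $R_g(K)$ is not $j$-pure. Then, for some unmarked $B$, the set $B^+$ contains two nodes with sibling colors of depth $j$. We fuse their blocks and mark $B$.
\item Two $j$-pure patterns in $R_g(K)$ have maps that differ in two arguments. Then, for some unmarked and possibly equal sets $B,B'$, the set $B^+\cup(B')^+$ contains two pairs of nodes with sibling colors of depth $j$, and the two pairs have different parents. The four blocks are distinct. We perform two fusions and mark $B$ and $B'$.
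\end{itemize}
Both properties are preserved, and eventually all $m$ sets are marked.\qed
\end{proof}

To turn redundancy into a distance bound, we let balls grow and merge. This device is borrowed from the vortex ball construction of Jerrard and Sandier \cite{jerrard,sandier}.

\begin{lemma}[Common Observer]\label{lem:observer}
Let $g$ be connected with at most $n$ nodes, and let $\set K$ be a finite set of types that are thick in $g$. Then there is a node $x$ such that
\[
\dist(x,w)+h\le D-2
\]
whenever $w$ is a core node of a type in $\set K$ of height $h$.
\end{lemma}

\begin{proof}
We may assume $\set K\ne\emptyset$. Go through $\set K$ by non-increasing height. \emph{Select} a type if one of its core nodes, its witness, is at distance more than $2s$ from all core nodes of the types selected before. Let $q$ be the number of selected types. If $q\ge2$, the balls of radius $s$ around the witnesses are disjoint and have at least $s+1$ nodes each. Since $n<(s+1)^2$, we have $q\le s$ in all cases.

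Let $j$ run from the largest height down to $0$. We maintain a family of balls, each given by a center $x$ and a radius $r$, and denote their union by $W$. Let $q_j$ be the number of selected types of height at least $j$. At the end of step $j$, the following will hold.
\begin{enumerate}
\item[(I1)] The balls are at pairwise distance at least $3$.
\item[(I2)] Each core node $w$ of a selected type of height $h\ge j$ satisfies $\dist(x,w)+h-j\le r$ for some ball $(x,r)$. Each ball contains such a core node.
\item[(I3)] The sum of $r+1$ over all balls is at most $\delta_j(W)+2q_j$.
\end{enumerate}
The family is initially empty, and step $j$ has three parts.

\smallskip\noindent\underline{Grow:} Increase every radius by one. This replaces $W$ by $W^+$ and raises the sum in (I3) by the number of balls. By Lem.~\ref{lem:growth} at level $j+1$, applied to the selected types of height at least $j+1$, the sum is now at most $\delta_j(W)+2q_{j+1}$.

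\smallskip\noindent\underline{Insert:} For each selected type of height $j$ in turn, add its core nodes outside $W$ as balls of radius $0$. They have at most two depth-$j$ colors, so $\delta_j(W)$ grows by at least their number minus two. Now (I2) and (I3) hold.

\smallskip\noindent\underline{Merge:} If two balls $(x,r)$ and $(x',r')$ are at distance at most $2$, then $\dist(x,x')\le r+r'+2$. Choose $x''$ with $\dist(x'',x)\le r'+1$ and $\dist(x'',x')\le r+1$, and replace both balls by $(x'',r+r'+1)$. The triangle inequality preserves (I2). The sum in (I3) is unchanged, and $W$ can only grow. Repeat until (I1) holds.

\smallskip
After step $0$, the sum in (I3) is at most $|W|-1+2q$. Add all nodes outside $W$ as balls of radius $0$ and merge again. As $g$ is connected, a single ball $(x,r)$ remains, and $r+1\le n-1+2q$. By (I2), the core nodes of the selected types satisfy $\dist(x,w)+h\le n+2s-2$.

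Every core node of an unselected type is within distance $2s$ of a core node of a selected type of at least the same height. This gives the bound $n+4s-2=D-2$.\qed
\end{proof}

The next theorem is modeled on a fact about cyclic words. Every primitive word has an unbordered rotation \cite{lothaire}, and this rotation occurs in no word of smaller period.

\begin{theorem}[Private Colors]\label{thm:private}
Let $\set F$ be a finite non-empty family of pairwise unrelated connected graphs with at most $n$ nodes each. Then some depth-$D$ color occurs in exactly one member of $\set F$.
\end{theorem}

\begin{proof}
Take $g$ and $\set K$ from Lem.~\ref{lem:isolation} and $x$ from Lem.~\ref{lem:observer}. Suppose that $c_D(x)$ occurs in $g'\in\set F$. All nodes of $g$ are within distance $D-1$ of $x$. By Lem.~\ref{lem:basic}(a), $g'$ has all depth-$1$ colors of $g$.

Let $K\in\set K$ have order $k$ and height $h$, and take a cell of type $K$ in $g$. Let $w$ be the cell itself if it is a node, and its first node if it is an arc. Since $k+1\le h+2$, we have $\dist(x,w)\le D-(k+1)$. By Lem.~\ref{lem:basic}(a), the color $c_{k+1}(w)$ occurs in $g'$, and hence so does the $k$-pattern of the cell. Thus $R_g(K)\subseteq R_{g'}(K)$ for all $K\in\set K$, and Lem.~\ref{lem:isolation} gives $g'=g$.\qed
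\end{proof}

By \cite{bamberger}, the 1-WL class of a graph is given by the total number of nodes that its components contribute to each universal cover. We can now bound the depth at which these numbers are determined.

\begin{theorem}[Depth for Disconnected Graphs]\label{thm:static}
Let $g,g'$ be graphs whose components have at most $n$ nodes. If they have the same multiset of depth-$D$ colors, then they have the same multiset of stable colors.
\end{theorem}

\begin{proof}
Group the components of $g\oplus g'$ into classes of related graphs. By Lem.~\ref{lem:basic}(d), all members of a class $\tau$ have the same vector $\pi_\tau$ of relative frequencies of depth-$D$ colors. Let $N_\tau$ and $N'_\tau$ count the nodes of $g$ and $g'$ in components of class $\tau$. By assumption,
\[
\sum_\tau(N_\tau-N'_\tau)\,\pi_\tau=0.
\]
Suppose that some coefficient is non-zero. Apply Thm.~\ref{thm:private} to one representative of each class with a non-zero coefficient. At the resulting color, exactly one summand is non-zero, which is a contradiction. So $N_\tau=N'_\tau$ for all $\tau$, and Lem.~\ref{lem:basic}(d) finishes the proof.\qed
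\end{proof}

\section{Optimal Depth of CGNNs}\label{sec:depth}
CUT equivalence asks for one bijection that serves all timestamps, so it is not enough to apply Thm.~\ref{thm:static} to each current graph. The additional observation is that a single event identifies the component in which it happens.

\begin{proposition}[Upper Bound for Asynchronous Events]\label{prop:upper}
If $G,G'\in\set G_1(n)$ and $G\sim_DG'$, then $G\sim_\infty G'$.
\end{proposition}

\begin{proof}
Let $A_i$ be the set of nodes of $G$ whose depth-$D$ trajectory changes from $t_{i-1}$ to $t_i$. If $g_i=g_{i-1}$, it is empty. Otherwise, let $C$ be the node set of the component that contains the affected node or edge, taken in $g_{i-1}$ for a deletion and in $g_i$ for any other event. We claim that $A_i=C$.

Nothing changes outside $C$, and an added or deleted node lies in $A_i$. For any other $v\in C$, take a walk of some length $\ell\le n$ from $v$ that ends with the affected item. An addition or deletion strictly changes the number of walks of length $\ell$ from $v$. An attribute change strictly increases the number of those walks whose last node or edge, respectively, carries the new attribute. Both numbers are determined by $c_D(v)$, so $v\in A_i$.

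Hence $|A_i|\le n$, and in both $g_{i-1}$ and $g_i$ the existing nodes of $A_i$ form a union of components. The same holds for the analogous sets $A_i'$ of $G'$.

Let $\phi$ be a bijection that preserves depth-$D$ trajectories. It maps $A_i$ onto $A'_i$. At either of the times $t_{i-1}$ and $t_i$, the disjoint union of the subgraphs on $A_i$ and $A_i'$ therefore has at most $n\le D$ colors of depth $D$. By Lem.~\ref{lem:basic}(c), $\phi$ preserves the stable colors of the nodes of $A_i$ at both times. In any step $i$ with $v\notin A_i$, the stable colors of $v$ and $\phi(v)$ stay the same. So $\phi$ preserves the depth-$\infty$ trajectory of every node in $\bigcup_iA_i$.

The remaining nodes of $G$, and likewise those of $G'$, form a union of components that never changes. These two static graphs have the same multiset of depth-$D$ colors. By Thm.~\ref{thm:static}, we can redefine $\phi$ on them so that it preserves stable colors.\qed
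\end{proof}

Both lower bounds use one pair of unattributed graphs. It follows the design of Krebs and Verbitsky \cite{kv}, who hide a modified block at the far end of a periodic chain. Since we may disconnect the chain, the modification can be the classical exchange of a hexagon for two triangles.

\begin{lemma}[Hexagon Chains]\label{lem:chain}
For $n\ge49$, there are an integer $\Delta\ge n-4s-2$ and unattributed graphs $X,X'$ on a common set of at most $n$ nodes, with a leaf $y$ attached to a node $x$ in both, such that
\begin{enumerate}
\item[(a)] every node has the same depth-$(\Delta+2)$ color in $X$ and $X'$,
\item[(b)] $y$ has the same depth-$(2\Delta+4)$ color in $X$ and $X'$,
\item[(c)] some stable color of $X$ does not occur in $X'$, and the stable colors of $y$ in $X$ and $X'$ differ.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\lfloor(n-4)/s\rfloor-5$, so that $1\le\ell\le s-4$. Take hexagons $P_1,\dots,P_s$, each with two opposite nodes as its left and right \emph{port}, and a triangle $P_{s+1}$ with one node as its left port. For $i\le s$, join the right port of $P_i$ to the left port of $P_{i+1}$ by a path with $\ell$ edges. Attach a leaf $y$ to the left port $x$ of $P_1$. This graph $X$ has $s(\ell+5)+4\le n$ nodes.

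In $P_s$, let $u_1,u_2$ be the neighbors of the left port and $v_1,v_2$ those of the right port, with edges $u_1v_1$ and $u_2v_2$. Replace these two edges by $u_1u_2$ and $v_1v_2$ to obtain $X'$, and put $Z=\{u_1,u_2,v_1,v_2\}$. The distance from $x$ to the left port of $P_s$ is
\begin{align*}
\Delta&=(s-1)(\ell+3)=s(\ell+5)-2s-(\ell+3)\\
&\ge(n-s-3)-2s-(s-1)=n-4s-2.
\end{align*}

Give each node other than $y$ a \emph{role}. Polygon nodes that are not ports have the role ``corner''. The role of any other node is its distance to the nearest port. For nodes other than $x$ and $y$, the role determines the multiset of the roles of the neighbors, in the same way in $X$ and $X'$. By induction, the depth-$k$ color of a node other than $y$ at distance at least $k$ from $x$ depends only on its role. In particular, all nodes of $Z$ have one common depth-$(\Delta+1)$ color in both graphs.

The distance $\dist(v,Z)$ is the same in both graphs. We show by induction on $k$ that $c_k(v)$ agrees in $X$ and $X'$ whenever $k\le\Delta+2+\dist(v,Z)$. A node outside $Z$ has the same neighbors in both graphs, and the induction hypothesis applies to them. A node in $Z$ keeps its port neighbor, to which the hypothesis applies. Its other neighbor is exchanged within $Z$, which does not affect $c_k$ as $k-1\le\Delta+1$. This proves (a), and also (b) because $\dist(y,Z)=\Delta+2$.

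A stable color determines the distance to the nearest leaf, and $y$ is the only leaf. In $X$, the node $v_1$ is at distance $\Delta+3$ from $y$, while in $X'$ no node is. So $X$ has a stable color that $X'$ lacks. By Lem.~\ref{lem:basic}(d), $X$ is unrelated to the component of $y$ in $X'$, which proves (c).\qed
\end{proof}

\begin{theorem}[Optimal Depth]\label{thm:main}
For all $n\ge49$ and $b\ge2$,
\[
n-4\sqrt n\le L_1(n)\le n+4\sqrt n\qquad\text{and}\qquad 2n-8\sqrt n\le L_b(n)\le2n-1.
\]
The second lower bound holds even for unattributed CDGs without deletions in which only one timestamp carries two events.
\end{theorem}

\begin{proof}
Prop.~\ref{prop:upper} gives $L_1(n)\le D$. Lem.~\ref{lem:basic}(c), applied to the union of two components, gives $L_b(n)\le2n-1$. Viewing $X$ and $X'$ as CDGs with one timestamp, Lem.~\ref{lem:chain}(a) and (c) give $L_1(n)\ge\Delta+3>n-4s$.

For the last bound, start from $(X-y)\oplus(X'-y)$ together with an isolated node $z$. Let $x$ and $x'$ be the copies of $x$ in the two parts. At time $t_1$, add a second isolated node $z'$. At time $t_2$, add the edges
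\[
zx\ \text{ and }\ z'x'\quad\text{in }G,\qquad\qquad zx'\ \text{ and }\ z'x\quad\text{in }G'.
\]
Both CDGs lie in $\set G_2(n)$ and end in a copy of $X\oplus X'$. Every node other than $z,z'$ has the same trajectory in both, at every depth. By Lem.~\ref{lem:chain}(b), so do $z$ and $z'$ at depth $2\Delta+4$. Hence $G\sim_{2\Delta+4}G'$.

The node $z'$ is the only one absent at $t_0$, so every bijection that preserves trajectories fixes it. By Lem.~\ref{lem:chain}(c), its stable colors at $t_2$ differ. Thus $G\not\sim_\infty G'$, and $L_b(n)\ge2\Delta+5>2n-8s$.\qed
\end{proof}

The standard injective-aggregation argument \cite{xu} translates these bounds into numbers of layers.

\begin{corollary}[Layers of a Universal CGNN]
We have $L\ge L_b(n)$ if and only if the following holds. For every finite $\set S\subseteq\set G_b(n)$ with common timestamps, every function $\set S\to\mathbb R$ that is constant on CUT classes is computed by a CGNN with $L$ layers. One-dimensional embeddings and states suffice.
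\end{corollary}

\begin{proof}
The output of a CGNN with $L$ layers depends only on the multiset of depth-$L$ trajectories. If $L<L_b(n)$, some CUT-inequivalent pair is therefore separated by no such CGNN.

Let $L\ge L_b(n)$. Only finitely many attributes, colors of depth at most $L$ and trajectory prefixes occur in $\set S$. Let $M$ exceed the number of nodes of every member of $\set S$. Summing distinct powers of $M$ is then injective on all multisets that occur. So the layers can assign distinct reals to distinct colors, avoiding the value for absent nodes. The function $f$ can do the same for trajectory prefixes, and a sum readout then identifies the $\sim_L$-class, which is the CUT class. Each function involved is prescribed at finitely many points and can be taken to be a polynomial.\qed
\end{proof}

\begin{remark}
The two CDGs in the last part of the proof of Thm.~\ref{thm:main} have isomorphic current graphs at each timestamp. They differ in which node has which history, and this is what CUT equivalence and the recurrent states record. By Thm.~\ref{thm:static}, any pair that needs depth more than $D$ must have 1-WL equivalent current graphs throughout.
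\end{remark}

\begin{remark}
Thm.~\ref{thm:static} needs undirected edges. Add to each of $X$ and $X'$ one node that receives messages from $y$ but sends none. Color one of these two nodes red and the other blue. By Lem.~\ref{lem:chain}, the two possible colorings give static graphs that agree at depth $2\Delta+4$ but differ in their stable colors.
\end{remark}

\section{Discussion and Conclusion}\label{sec:concl}
We determined, up to $O(\sqrt n)$, how far the depth $2n-1$ of \cite{events} can be reduced for graph-level tasks. With one event per timestamp, $(1+o(1))n$ layers are necessary and sufficient, however many components there are. In the worst case, the 1-WL test thus reaches its verdict on disconnected graphs in about half the rounds it needs to stabilize. The depth returns to $(2-o(1))n$ if two events may share a timestamp, if edges may be directed, or, by \cite{kv}, if outputs are required per node.

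Two questions remain open. First, we do not know whether the $\sqrt n$ term in the upper bound is needed. It comes only from the selection step in Lem.~\ref{lem:observer}, and we conjecture that $n+O(1)$ layers suffice. Second, Thm.~\ref{thm:static} subtracts color counts, so it does not cover readouts such as max pooling that see only the set of colors.

\end{document}
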